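# On the Distributions under Which Axis-Parallel Concepts Are Properly Learnable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bshouty and Burroughs (2003) proved that three problems are polynomially equivalent for axis-parallel classes of constant dimension: $\alpha$-approximate formula minimization, $\alpha$-proper exact learning, and $\alpha$-proper PAC learning under *product* distributions. We determine how far independence can be relaxed. To every family $\Gamma$ of dependence structures (copulas) in dimension $d\ge2$ we attach a number $\kappa(\Gamma)\in[d,\infty]$. With the marginals arbitrary and unknown, we prove the following.

1. If $\kappa$ is finite, the equivalence holds under $\Gamma$, even with Massart noise. Up to factors polynomial in the target size, the learner uses $\varepsilon^{-\kappa-o(1)}$ examples and tolerates adversarial noise of rate $\varepsilon^{\kappa+o(1)}$. This covers every nondegenerate Gaussian dependence structure, and arbitrary distributions after slight smoothing.
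2. For every $\Gamma$, both exponents are optimal for polynomial-time learners, and if $\kappa$ is infinite the equivalence is false. Here we assume that SAT does not have polynomial-size circuits on infinitely many input lengths.

Thus the equivalence holds exactly when $\kappa<\infty$. For unions of disjoint rectangles in the plane we also show, assuming only NP$\ne$RP, that efficient proper learning needs $\varepsilon^{-2+o(1)}$ examples under the uniform distribution and is impossible under mixtures of two product distributions.

**Keywords:** proper learning, axis-parallel concepts, formula minimization, copulas, noise, sample complexity.

## 1. Introduction

An axis-parallel concept is a Boolean combination of boxes in a $d$-dimensional grid. Examples are unions of boxes, disjoint unions of boxes, decision trees and XORs of boxes. A learner is $\alpha$-proper if its hypotheses come from the class and use at most $\alpha$ times as many boxes as the target.

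The main theorem of Bshouty and Burroughs (2003, Theorem 7) concerns classes $C$ of constant dimension that are closed under monotone projection. It says that each of the following can be done in polynomial time if any one of them can.

1. Learning $C$ exactly and $\alpha$-properly, with membership and equivalence queries.
2. Learning $C$ $\alpha$-properly from random examples, under all product distributions.
3. Finding a formula of $C$ that is equivalent to a given one and is within a factor $\alpha$ of the smallest size. This problem is called MINEQUI$C$.

The implication (3)$\Rightarrow$(2) is notable because a minimizer needs a total function, while a sample gives only a partial one. Their proof fills in the missing values using independence: recombining the coordinates of different examples gives a point with the original distribution. For arbitrary distributions they need a minimizer for partial functions (their Theorem 6).

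We find the boundary between these two cases. A distribution is described by its marginals and a *copula*, which is a measure on $[0,1]^d$ with uniform marginals. Product distributions have Lebesgue measure as their copula. For a family $\Gamma$ of copulas, $\kappa(\Gamma)$ is the exponent for which the lightest cube of side $\gamma$ has mass about $\gamma^{\kappa}$.

We prove that item (2) can be replaced by learning under $\Gamma$ whenever $\kappa(\Gamma)$ is finite (Theorem 3), and that under a standard hardness assumption it can be replaced in no other case (Theorem 4). The same number is the optimal exponent of $1/\varepsilon$ for both the sample size and the tolerable noise. The copulas need not have densities or satisfy any regularity condition. Table 1 gives examples.

| Distributions (arbitrary marginals) | Equivalence holds | Optimal exponent $\kappa$ |
|---|---|---|
| Product | Yes (Bshouty and Burroughs, 2003); with noise [here] | $d$ |
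| Arbitrary, each coordinate resampled with fixed probability $\sigma>0$ | Yes [here] | $d$ |
| Gaussian copula, $d=2$, correlation $r$ | Yes [here] | $2/(1-\lvert r\rvert)$ |
| Gaussian copula, correlation matrix $\Sigma$ | Yes [here] | $\max_{s\in\{\pm1\}^d}s^{T}\Sigma^{-1}s$ |
| Any copula without full support | No [here] | $\infty$ |
| Mixtures of two product distributions | No [here] | $\infty$ |

Table 1: Summary of results. The negative entries and the optimality of the exponents are conditional.

The class used in Theorem 4 is built for the purpose, but it does not depend on $\Gamma$. It can be minimized exactly in polynomial time, and the lower bound holds even when hypotheses may be polynomially larger than the target. In Section 4 we also prove a tight bound for a natural class, unions of disjoint rectangles.

To our knowledge, the theorem of Bshouty and Burroughs is the most general earlier reduction from proper PAC learning of these classes to MINEQUI$C$. We use their idea of projecting the target onto a lattice, which builds on Bshouty et al. (1998). For product distributions, the upper bound $d$ on the sample exponent is implicit in their proof. Grids of empirical quantiles appear in Kearns (1998) and Harms and Yoshida (2022). Our additional step extracts from such a grid an *exact* projection of the target, so that no size is lost. Finiteness of $\kappa$ is a version, for boxes only, of the small-set bounds that follow from reverse hypercontractivity (Mossel et al., 2006).

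Other related work does not aim to preserve formula size. Blanc et al. (2025b) lift learners from simple distributions to more complex ones. Diakonikolas et al. (2021) learn unions of boxes nonproperly with Massart noise. Black et al. (2026) count the label queries needed to learn box partitions of a finite point set.

Our lower bounds follow the pattern of Pitt and Valiant (1988), in which an accurate proper hypothesis solves an NP-hard problem. Decatur et al. (2000) showed that efficiency can cost extra examples. Blanc et al. (2025a) based such tradeoffs on NP-hardness by placing a witness where few examples reveal it, and we use that idea too. The new difficulties are that the class must survive projections that erase the witness, and that the instance must be encoded under an arbitrary copula.

## 2. Preliminaries

Throughout, $d\ge2$ is a constant and algorithms may be randomized. A *domain* is a set $\mathcal N_{m_1}\times\cdots\times\mathcal N_{m_d}$, where $\mathcal N_j=\{0,\dots,j-1\}$. We write $m=\max_k m_k$. The $k$th marginal of a distribution $D$ is $D_k$.

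### 2.1 Axis-Parallel Concept Classes

We use the framework of Bshouty and Burroughs (2003). A *term* is the indicator of a possibly empty box. A class $C$ consists of the formulas $\phi(T_1,\dots,T_t)$ in which $\phi$ belongs to a given set of Boolean functions and the terms $T_i$ satisfy a given polynomial-time property. A formula with $t$ terms can be written down and evaluated in time $\mathrm{poly}(t,\log m)$. The *size* of a function is the least number of terms in a formula for it.

A *monotone projection* is a map $\pi=(\pi_1,\dots,\pi_d)$ between domains in which every $\pi_k$ is nondecreasing. If $T$ is a term then so is $T\circ\pi$. We call $C$ *closed* if it meets the two requirements of their theorem:

- Replacing every $T_i$ by $T_i\circ\pi$ turns a formula of $C$ into a formula of $C$. Hence $size(f\circ\pi)\le size(f)$.
- Given the full table of a function, one can find some formula of $C$ for it, or report that none exists, in time polynomial in the table size.

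An integer $c$ is a *breakpoint* of $f$ on axis $k$ if $f(x)\ne f(x')$ for some $x,x'$ that have $x_k=c-1$ and $x'_k=c$ and agree elsewhere. A formula with $t$ terms has at most $2t$ breakpoints on each axis. The breakpoints divide each axis into intervals. Keeping one value from each interval gives the *reduced table* of $f$.

**Lemma 1** *In a closed class, a function and its reduced table have the same size. The table can be computed from a formula in polynomial time.*

**Proof.** Each of the two is obtained from the other by composing with a monotone projection. To compute the table, evaluate the formula once in each of the at most $(2t+1)^d$ cells determined by the faces of its terms, and merge equal neighboring slices. □

### 2.2 Learning Models and Approximation

Let $\alpha\ge1$ be a nondecreasing function of the size. An $\alpha$-approximation algorithm for MINEQUI$C$ receives a formula for a function of size $s$ and returns an equivalent formula of $C$ with at most $\alpha(s)s$ terms. By Lemma 1 equivalence can be tested in polynomial time, so the failure probability of such an algorithm can be reduced by repetition.

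A learner is *$\alpha$-proper* if its hypotheses are formulas of $C$ with at most $\alpha(s)s$ terms, where $s$ is the size of the target $f$. An exact learner must identify $f$ using membership and equivalence queries. A PAC learner receives the domain, a bound $t\ge s$, parameters $\varepsilon,\delta$, and independent examples $(x,f(x))$ with $x\sim D$. With probability at least $1-\delta$ it must output such a formula $h$ with $\Pr_D[h\ne f]\le\varepsilon$.

Examples are *$(\beta,\eta)$-noisy* if they are drawn independently from a distribution within total variation distance $\eta$ of one of the following kind: $x\sim D$, and given $x$ the label equals $f(x)$ with probability at least $(1+\beta)/2$. The case $\eta=0$ is Massart noise. The case $\beta=1$ is adversarial corruption at rate $\eta$. The learner is told $\beta$, and its error is still measured against $f$ under $D$. Polynomial time means polynomial in $t$, $\log m$, $1/\varepsilon$, $1/\delta$ and $1/\beta$.

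For the next two definitions fix $\delta=1/3$. A learner has *sample exponent* $\lambda$ if it uses at most $p(t,\log m)\,\varepsilon^{-\lambda}$ noise-free examples, for some polynomial $p\ge1$. It has *noise exponent* $\lambda$ if, for some such $p$, it succeeds on $(1,\eta)$-noisy examples whenever $\eta\le\varepsilon^{\lambda}/p(t,\log m)$.

There are at most $(m+1)^{2dt}2^{(2t+1)^d}$ functions of size at most $t$. So with no limit on time, sample exponent $1$ is achievable under every distribution (Blumer et al., 1987).

### 2.3 Copulas

A *copula* is a Borel probability measure on $[0,1]^d$ with uniform marginals. For a nonempty family $\Gamma$ of copulas, let $\mathcal D(\Gamma)$ be the set of distributions of
$$(G_1(y_1),\dots,G_d(y_d)),\qquad y\sim\mu,$$
where $\mu\in\Gamma$ and each $G_k:[0,1]\to\mathcal N_{m_k}$ is nondecreasing. Lebesgue measure gives exactly the product distributions. The family of all copulas gives all distributions (Sklar, 1959). Define
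$$\rho_\Gamma(\gamma)=\inf\{\mu(H):\mu\in\Gamma,\ H\subseteq[0,1]^d\text{ an axis-parallel cube of side }\gamma\},$$
$$\kappa(\Gamma)=\limsup_{\gamma\to0}\frac{\log(1/\rho_\Gamma(\gamma))}{\log(1/\gamma)}.$$
Since $\rho_\Gamma(\gamma)\le\lfloor1/\gamma\rfloor^{-d}$, we have $d\le\kappa(\Gamma)\le\infty$.

**Lemma 2** *If $\lambda>\kappa(\Gamma)$, there is $c\in(0,1]$ with the following property. For all $D\in\mathcal D(\Gamma)$ and $\gamma\in(0,1]$, every box $I_1\times\cdots\times I_d$ with $D_k(I_k)\ge\gamma$ for all $k$ has mass at least $c\gamma^\lambda$.*

**Proof.** We have $\rho_\Gamma(\gamma)\ge\gamma^\lambda$ for all small $\gamma$, and $\rho_\Gamma$ is nondecreasing. So $\rho_\Gamma(\gamma)\ge c\gamma^\lambda$ on $(0,1]$ for some $c$. Each $G_k^{-1}(I_k)$ is an interval of length at least $\gamma$. Hence the preimage of the box contains a cube of side $\gamma$, apart from its boundary, which has measure zero. □

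A copula is *samplable* if the first $j$ binary digits of all its coordinates can be generated, within total variation distance $\xi$, in time $\mathrm{poly}(2^j,1/\xi)$. We need this only to pass from a learner back to a minimizer.

**Hardness Assumption:** There is no polynomial $q$ such that, for infinitely many $n$, a circuit of size $q(n)$ decides the satisfiability of 3-CNF formulas on $n$ variables.

## 3. Approximation Algorithms and Learning under Dependence

The following two theorems are our main results.

**Theorem 3** *Let $C$ be closed and let $\kappa(\Gamma)<\lambda<\infty$. If* MINEQUI$C$ *has a polynomial-time $\alpha$-approximation algorithm, then $C$ is $\alpha$-properly PAC learnable in polynomial time under all of $\mathcal D(\Gamma)$ from*
$$O\!\left(\beta^{-2}(t^2/\varepsilon)^{\lambda}\log(2/\delta)\right)$$
*$(\beta,\eta)$-noisy examples, whenever $\eta\le c\beta(\varepsilon/t^2)^{\lambda}$. The constant $c>0$ depends only on $\Gamma$ and $\lambda$.*

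*If moreover $\Gamma$ contains a samplable copula, then either all or none of the following can be done in polynomial time.*

1. *$\alpha$-proper exact learning of $C$ from membership and equivalence queries.*
2. *$\alpha$-proper PAC learning of $C$ under $\mathcal D(\Gamma)$.*
3. *$\alpha$-approximation of* MINEQUI$C$.
4. *$\alpha$-proper PAC learning of $C$ under $\mathcal D(\Gamma)$ with Massart noise.*

**Theorem 4** *For every $d\ge2$ and every integer $\nu\ge1$ there is a closed class $C^*$ with the following properties.*

1. MINEQUI$C^*$ *can be solved exactly in deterministic polynomial time.*
2. *Under the Hardness Assumption, for every $\Gamma$ and every $\lambda<\kappa(\Gamma)$, no polynomial-time $s^\nu$-proper learner for $C^*$ under $\mathcal D(\Gamma)$ has sample exponent $\lambda$ or noise exponent $\lambda$.*

*If the upper limit defining $\kappa(\Gamma)$ is a limit, the assumption $NP\not\subseteq P/\mathrm{poly}$ suffices.*

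Every polynomial-time learner has some finite sample exponent. So the two theorems give a characterization.

**Corollary 5** *Under the Hardness Assumption, the following are equivalent for every family $\Gamma$.*

1. *For every closed $C$ and every $\alpha$, a polynomial-time $\alpha$-approximation algorithm for* MINEQUI$C$ *implies polynomial-time $\alpha$-proper PAC learnability under $\mathcal D(\Gamma)$.*
2. *$\kappa(\Gamma)<\infty$.*

### 3.1 The Learning Algorithm

We first prove a statement about a single distribution.

**Lemma 6** *Let $C$ be closed, let $K=\lceil64d^2t^2/\varepsilon\rceil$, and let $0<\rho\le K^{-2}$. Suppose that every box whose sides all have marginal mass at least $1/(2K)$ has $D$-mass at least $\rho$. If $\eta\le\beta\rho/8$, then $C$ is $\alpha$-properly learnable under $D$ from*
$$N=O\!\left(\beta^{-2}\rho^{-1}\log(K/\delta)\right)$$
*$(\beta,\eta)$-noisy examples. The learner knows $\rho$ but not $D$. It takes time $\mathrm{poly}(N,K,\log m)$ and makes one call to an $\alpha$-approximation algorithm for* MINEQUI$C$.

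**Proof.** The algorithm labels a grid of quantiles by majority vote. Cells crossed by a face of the target get arbitrary labels, and these may increase the size or take the table out of the class. Steps 3 and 4 remove their influence.

> **Prune_And_Minimize**
>
> 1. Draw $N$ examples. On each axis $k$, for $j=1,\dots,K$, let $q_{k,j}$ be the least value at which the empirical distribution function is at least $j/K$. The *blocks* of the axis are the closed intervals $J_{k,j}=[q_{k,j},q_{k,j+1}]$ for $1\le j<K$. Blocks with different indices count as different, even if they are equal as sets.
> 2. Draw $N$ new examples. For $u\in\{1,\dots,K-1\}^d$, let $A[u]$ be the majority label in the *cell* $Q_u=\prod_kJ_{k,u_k}$, with ties broken arbitrarily.
> 3. Call $u,v$ *adjacent* if they differ by one in a single coordinate. Such a pair involves $d+1$ blocks. While some adjacent pair has $A[u]\ne A[v]$ and none of its blocks is deleted, delete all $d+1$ of them.
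> 4. A *run* is a maximal sequence of consecutive undeleted blocks on an axis. Delete every run with at most $2t$ blocks.
> 5. Let $R$ be the table, indexed by one run from each axis, that records the value of $A$ on the product of these runs. Construct a formula for $R$ and apply the approximation algorithm to get $g$.
> 6. The *core* of a run is the union of its blocks other than the first and the last. Let $\pi_k(x)$ be the first run on axis $k$ whose core has right endpoint at least $x$, or the last run if there is none. Output $h=g\circ\pi$.

After Step 3, adjacent entries within a product of runs are equal, so $R$ is well defined. The algorithm aborts if some axis has no run or if $R$ has no formula.

We omit the subscript $k$ when discussing one axis, and put $q_0=-1$ and $q_{K+1}=m_k$. A block $J_j$ is *split* if the target $f$ has a breakpoint $c$ on that axis with $q_j<c\le q_{j+1}$. Each axis has at most $2t$ split blocks. A cell is *clean* if none of its blocks is split. The target is constant on a clean cell.

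**Claim 7** *With probability at least $1-\delta/2$ both of the following hold.*

1. *On each axis, every open interval $(q_i,q_j)$ with $0\le i<j\le K+1$ has marginal mass at most $2(j-i)/K$.*
2. *For every clean cell $Q_u$, the entry $A[u]$ is the value of $f$ on $Q_u$.*

**Proof of Claim 7.** Since $\rho\le K^{-2}$, the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) shows that, with probability at least $1-\delta/4$, all $d$ empirical distribution functions are within $1/(8K)$ of those of the noisy examples. Also $\eta\le1/(4K)$. So the empirical mass of every interval is within $1/(2K)$ of its mass under $D_k$.

By the definition of the quantiles, $(q_i,q_j)$ has empirical mass at most $(j-i)/K$. This gives part 1. Every block has empirical mass at least $1/K$, and hence marginal mass at least $1/(2K)$. Therefore every cell has mass at least $\rho$.

Fix the first sample and a clean cell $Q$. For a new example $(x,y)$, let $Z=0$ if $x\notin Q$. Otherwise let $Z=1$ if $y=f(x)$ and $Z=-1$ if not. Then
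$$\mathbb E Z\ge\beta D(Q)-2\eta\ge\tfrac34\beta D(Q),\qquad \mathbb E Z^2\le D(Q)+\eta\le\tfrac98D(Q).$$
By Bernstein's inequality, the sum of $N$ independent copies of $Z$ is nonpositive with probability $\exp(-\Omega(N\beta^2\rho))$. A union bound over fewer than $K^d$ cells gives part 2. □

From now on assume the conclusions of Claim 7.

**Claim 8** *On each axis at most $14dt^2$ blocks are deleted, and between $1$ and $5dt$ runs remain. The table $R$ is the composition of $f$ with a monotone projection.*

**Proof of Claim 8.** Adjacent cells have a point in common, so adjacent clean cells get the same label. Hence every round of Step 3 deletes a split block. There are at most $2dt$ rounds, and each deletes at most two blocks from any axis. This leaves at most $4dt+1\le5dt$ runs per axis. After Step 4, the number of deleted blocks on an axis is at most
$$4dt+2t\cdot5dt\le14dt^2<K-1.$$

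Each remaining run $r$ on axis $k$ has more than $2t$ blocks, so one of them is not split. Let $p_k(r)$ be the left endpoint of such a block. The map $p_k$ is nondecreasing. Every product of the chosen blocks is a clean cell, so
$$R[r_1,\dots,r_d]=f(p_1(r_1),\dots,p_d(r_d)).\qquad\square$$

It follows that $R$ has a formula in $C$ and that $size(R)\le size(f)=s$. Since $\pi$ is monotone, $h$ is a formula of $C$ with at most $\alpha(s)s$ terms.

**Claim 9** $\Pr_D[h\ne f]\le\varepsilon$.

**Proof of Claim 9.** Call a value $x$ on axis $k$ *good* if it lies in an unsplit block of the run $\pi_k(x)$. A point whose coordinates are all good lies in a clean cell within the product of its runs, so $h$ and $f$ agree there. We cover the other values by intervals $(q_i,q_j)$, and call $j-i$ the width of such an interval.

First consider values in no core. A run with blocks $a,\dots,b$ has core $[q_{a+1},q_b]$, whose width is two less than the number of its blocks. By Claim 8, the open gaps before, between and after the cores have total width at most
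$$(K+1)-(K-1-14dt^2)+2\cdot5dt\le26dt^2.$$

Next let $x$ lie in some core without being good. By the definition of $\pi_k$, it lies in the core of $\pi_k(x)$. So $x\in J_j$ for a block that is neither first nor last in that run, and every block of the run that contains $x$ is split. A split block has distinct endpoints. If $x=q_{j+1}$, then $J_{j+1}$ contains $x$ and is split, so $x<q_{j+2}$. The same inequality is immediate if $x<q_{j+1}$. By symmetry $x>q_{j-1}$. Thus $x\in(q_{j-1},q_{j+2})$ for one of at most $2t$ split blocks $J_j$. These intervals have total width at most $6t$.

The total width is at most $32dt^2$ per axis. By Claim 7 the error is at most $64d^2t^2/K\le\varepsilon$. □

This proves Lemma 6. □

**Proof of Theorem 3.** Choose a rational $\lambda'$ with $\kappa(\Gamma)<\lambda'<\lambda$, and let $c'$ be its constant from Lemma 2. Lemma 6 applies with $\rho=c'(2K)^{-\lambda'}$, which is at most $K^{-2}$ because $\lambda'>2$. The factor $\log K$ is absorbed by $K^{\lambda-\lambda'}$. This proves the first statement, and with it (3)$\Rightarrow$(4).

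The implication (4)$\Rightarrow$(2) is trivial, and (1)$\Leftrightarrow$(3) is part of Theorem 7 of Bshouty and Burroughs (2003).

For (2)$\Rightarrow$(3), take a formula with $t$ terms and compute its reduced table. Repeat last slices until every side equals a power of two $L\le4t+2$. This does not change the size. Let $D$ be the distribution obtained from the samplable copula by dividing each axis into $L$ equal parts. By Lemma 2 every entry has mass at least $c'L^{-\lambda'}$. Run the learner on simulated examples, with $\varepsilon$ a constant factor below this bound. A successful hypothesis equals the table. Composing it with the projection from the original domain gives the required formula. □

### 3.2 The Converse

We now construct $C^*$. Its tables may be arbitrary, except that a table that uses *all* the available breakpoints must contain a satisfying assignment for a formula that it encodes.

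The *levels* are the integers $n=2^{(\nu+2)^i}$ for $i\ge0$, so the level after $n$ is $n^{\nu+2}$. For a level $n$ put
$$M=8n^3,\qquad b_1=M+2n+3,\qquad b_2=M+2,\qquad b_k=2\quad(k\ge3),$$
and let $t_n=\sum_kb_k$ and $X_n=\prod_k\mathcal N_{b_k+1}$. Number the ordered triples of literals on $n$ variables by $1,\dots,M$. A 3-CNF formula is then a set $\psi\subseteq\{1,\dots,M\}$.

Let $A:X_n\to\{0,1\}$. *Slice $i$* of $A$ is its restriction to $u_1=i$. The formula encoded by $A$ is
$$\psi(A)=\{j\in\{1,\dots,M\}:\text{slice }n+1+j\text{ is not constant}\}.$$
A *word* of $A$ is a string of $n$ consecutive entries on a line parallel to axis 1. The table is *full* if it has $b_k$ breakpoints on axis $k$ for every $k$. It is *allowed* if it is not full or if one of its words satisfies $\psi(A)$. This can be checked in polynomial time.

The formulas of $C^*$ at level $n$, over any domain, are
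$$x\mapsto A[u_1(x),\dots,u_d(x)],\qquad u_k(x)=\sum_{i=1}^{b_k}[x_k\ge a_{k,i}],$$
where $A$ is allowed and $a_{k,i}\in\{0,\dots,m_k\}$. Such a formula is a Boolean function of the $t_n$ terms $[x_k\ge a_{k,i}]$.

**Lemma 10** *A function has a formula at level $n$ if and only if it has at most $b_k$ breakpoints on each axis $k$ and, when equality holds for all $k$, its reduced table is allowed. The class $C^*$ is closed, and* MINEQUI$C^*$ *is solvable in polynomial time.*

**Proof.** Every breakpoint of a formula is one of its thresholds. If there are $b_k$ breakpoints on every axis, the thresholds are exactly the breakpoints and $A$ is the reduced table. This proves necessity.

Conversely, in the case of equality take $A$ to be the reduced table. Otherwise extend the reduced table to $X_n$ by repeating last slices, and set the spare thresholds to $m_k$. The extended table is not full, so it is allowed.

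A monotone projection changes only the thresholds of a formula, so the first requirement of closure holds. For the second, a function with more than two breakpoints on an axis $k\ge3$ has no formula. Every other function has one at the first level $n\ge m$, and this level is polynomial in $m$. To minimize a formula, compute its reduced table and test the levels in increasing order. □

We want to force the learner's hypothesis to be full. For this, each breakpoint needs two neighboring cells of noticeable mass, one on each side. Random cuts provide such cells for every copula.

**Lemma 11** *Let $\mu$ be a copula, let $S_1,\dots,S_b$ be sets of measure at least $\gamma$, and let $k_1,\dots,k_b$ be axes. Draw independent points $P_i\sim\mu(\cdot\mid S_i)$, and cut $[0,1]^d$ by the hyperplane through $P_i$ perpendicular to axis $k_i$, for each $i$. With probability at least $1/2$, every $P_i$ lies between two cells that each have measure at least*
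$$\tau=\frac{\gamma}{4b^{d+1}}.$$

**Proof.** The marginals have no atoms, so almost surely each $P_i$ lies on no cut but its own. Fix $i$, put $k=k_i$, and condition on the other points. Their cuts form at most $b^d$ cells.

For such a cell $Q$, the function $F(z)=\mu(Q\cap\{y_k\le z\})$ is continuous and nondecreasing. Hence the points $y\in Q$ with $F(y_k)<\tau$ have measure at most $\tau$. The same holds for the other side. So the positions of $P_i$ that leave less than $\tau$ on one side have total measure at most $2\tau b^d$. The probability that $P_i$ falls there is at most $2\tau b^d/\gamma=1/(2b)$. Now sum over $i$. □

**Proof of Theorem 4.** Part 1 is contained in Lemma 10. For part 2, suppose that a polynomial-time $s^\nu$-proper learner has sample or noise exponent $\lambda<\kappa(\Gamma)$, with polynomial $p$. We may assume $\lambda\ge1$. We build small circuits for 3-SAT.

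*Parameters.* Fix $\lambda'$ with $\lambda<\lambda'<\kappa(\Gamma)$. For arbitrarily small $\gamma$ there are $\mu\in\Gamma$ and a cube $H=I_1\times\cdots\times I_d$ of side $\gamma$ with $\mu(H)<\gamma^{\lambda'}$.

Let $n$ be the largest level that is at most $\gamma^{-\theta}$, for a constant $\theta\in(0,1/4]$ chosen below. Then $n\to\infty$ as $\gamma\to0$, and $1/\gamma<n^{(\nu+2)/\theta}$. We will use $b=3M+2n+2d+1$ points. Let $\tau$ be as in Lemma 11, and let $\varepsilon$ be the power of two in $(\tau/4,\tau/2]$.

For a constant $e$ that does not depend on $\theta$, the right side of (1) below is at least $\gamma^\lambda n^{-e}$. Taking $\theta\le(\lambda'-\lambda)/e$ therefore gives
$$\mu(H)\le\frac{\varepsilon^\lambda}{10\,p(t_n,\log(b_1+1))}.\tag{1}$$
In particular $\mu(H)<\tau$. Also $1/\varepsilon$ is polynomial in $n$.

*The cuts.* For each $k\ge2$ we draw two *boundary points* conditioned on $y_k\in I_k$, and cut through them on axis $k$.

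Before drawing them, divide axis 1 into $10d$ equal intervals. For small $\gamma$, at most two of these meet $I_1$. Among the others, fix an interval $Z$ in which the expected number of first coordinates of boundary points is at most $2(d-1)/(10d-2)<1/4$.

Divide $Z$ into $2M+n+2$ equal windows. The $n+1$ windows farthest from $I_1$ are *padding windows*. Name the others $W_0,V_1,W_1,\dots,V_M,W_M$ from left to right. Since $\gamma\le n^{-4}$, every window has length at least $\gamma$ when $n$ is large. The remaining points are drawn as follows.

- $n+1$ points conditioned on $y_1\in I_1$, with cuts on axis 1.
- One point conditioned on $y_1\in W$, for each $W$ among the padding windows and $W_0,\dots,W_M$, with cuts on axis 1.
- For each $j=1,\dots,M$, a point $Y_j$ conditioned on $y_1\in V_j$ and a point $Y'_j$ conditioned on $y_1\in I_1$, both with cuts on axis 2.

With probability greater than $1/4$, the conclusion of Lemma 11 holds and no boundary point has its first coordinate in $Z$. Fix such an outcome. Nothing so far depends on the 3-CNF formula.

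*The distribution.* Given $\psi$, keep $Y_j$ and discard $Y'_j$ if $j\in\psi$, and do the opposite if $j\notin\psi$. Keep all other points. Exactly $b_k$ cuts remain on axis $k$, so the cells are indexed by $X_n$. Their measures form a distribution $D_\psi\in\mathcal D(\Gamma)$ on $X_n$.

Call the two cells on either side of a kept point its *pair*. Discarding cuts only merges cells, so every cell in a pair has mass at least $\tau$.

Exactly $n+1$ cuts on axis 1 lie to the left of $W_0$, namely those in $I_1$ or those in the padding windows. So slice $n+1+j$ lies between the cuts in $W_{j-1}$ and $W_j$. Its range on axis 1 contains $V_j$ and lies inside $Z$. We call it the slice of clause $j$. The only kept point in this slice that can have a cut on an axis $k\ge2$ is $Y_j$, and it is kept exactly when $j\in\psi$.

*The labels.* Define $B:X_n\to\{0,1\}$ by
$$B[u]=\begin{cases}z_{u_1}&\text{if }u_1=n+1+j\text{ for a clause }j\notin\psi,\\ z_{u_1}+u_2+\cdots+u_d \bmod 2&\text{otherwise.}\end{cases}$$
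Here $z_0=0$, and the bits $z_1,z_2,\dots$ are chosen in order. Exactly one pair joins slices $i-1$ and $i$, and we choose $z_i$ to give its cells different labels. A pair on any other axis lies within a slice of the second kind, so its cells also have different labels. Therefore $B$ is full and $\psi(B)=\psi$.

Next choose $n$ consecutive *hidden cells*. On axis 1 they occupy the $n$ slices between the cuts in $I_1$. On each axis $k\ge2$ they occupy one fixed grid interval between the two boundary cuts. These cells lie inside $H$. Since $\mu(H)<\tau$, none belongs to a pair. Since $I_1\cap Z=\emptyset$, none is in the slice of a clause.

For $w\in\{0,1\}^n$, let $f_w$ be $B$ with $w$ written in the hidden cells. Then $f_w$ is full and $\psi(f_w)=\psi$. If $w$ satisfies $\psi$, then $f_w$ is allowed and has size $t_n$.

*The test.* Run the learner for its allotted time with parameters $t_n$, $\varepsilon$ and $\delta=1/3$, on examples $(u,B[u])$ with $u\sim D_\psi$. Accept if some word in the table of its output $h$ satisfies $\psi$. An unsatisfiable formula is never accepted.

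Suppose that $w$ satisfies $\psi$, and regard $f_w$ as the target. Each example is mislabeled with probability at most $\mu(H)$. By (1), a learner with noise exponent $\lambda$ succeeds with probability at least $2/3$. A learner with sample exponent $\lambda$ sees a mislabeled example with probability at most $1/10$, so it succeeds with probability at least $2/3-1/10$.

On success, $h$ has error at most $\varepsilon<\tau$, so it agrees with $B$ on every pair. Thus $h$ is full, and the pairs of the points $Y_j$ show that $\psi\subseteq\psi(h)$. The formula for $h$ has at most $t_n^{\nu+1}$ terms. For large $n$ this is less than $8n^{3(\nu+2)}$, so its level is at most $n$. Lower levels have too few thresholds, so its level is $n$. By Lemma 10 the table of $h$ is allowed. Since it is full, one of its words satisfies $\psi(h)$, and hence $\psi$. The test accepts.

*The circuits.* The test needs only the following facts about $\mu$: the order of the $b$ cuts, the two cells next to each point, and the measures of the cells formed by all $b$ cuts. Rounding these measures to polynomially many bits changes the acceptance probability by at most $1/20$. All of this is advice of length $\mathrm{poly}(n)$ that does not depend on $\psi$.

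The test runs in time $\mathrm{poly}(n)$ and accepts each satisfiable formula with probability greater than $1/2$. Repeat it $M+1$ times. By a union bound, some fixed choice of the random bits works for all $2^M$ formulas (Adleman, 1978). This gives polynomial-size circuits for infinitely many $n$, contrary to the Hardness Assumption.

If $\kappa(\Gamma)$ is a limit, every small $\gamma$ can be used, so every large level occurs. Consecutive levels are polynomially related. Adding unused variables then gives $NP\subseteq P/\mathrm{poly}$. □

## 4. Positive and Negative Results for Proper Learning

We now compute $\kappa$ for the families in Table 1 and turn to specific classes.

### 4.1 Smoothed and Gaussian Distributions

**Theorem 12** *In each of the following cases $\kappa(\Gamma)$ is a limit and has the stated value.*

1. *If every $\mu\in\Gamma$ is at least $c$ times Lebesgue measure, for a common $c>0$, then $\kappa(\Gamma)=d$.*
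2. *If $\Gamma$ consists of the copula of a Gaussian with nonsingular correlation matrix $\Sigma$, then $\kappa(\Gamma)=\max_{s\in\{\pm1\}^d}s^T\Sigma^{-1}s$.*
3. *If the support of some $\mu\in\Gamma$ is not all of $[0,1]^d$, then $\kappa(\Gamma)=\infty$.*

**Proof.** In case 1, $c\gamma^d\le\rho_\Gamma(\gamma)\le\lfloor1/\gamma\rfloor^{-d}$. In case 3, $\rho_\Gamma(\gamma)=0$ for all small $\gamma$.

For case 2, let $\Psi$ be the standard normal distribution function. The density of the copula at $y$ is $(\det\Sigma)^{-1/2}e^{-q(z)/2}$, where $z_k=\Psi^{-1}(y_k)$ and $q(z)=z^T(\Sigma^{-1}-I)z$. The diagonal entries of $\Sigma^{-1}$ are at least $1$, so $q$ is convex in each variable separately. Its maximum $q^*$ on $[-1,1]^d$ is therefore attained at a sign vector $s$.

Recall that $\Psi^{-1}(\gamma)^2=(2+o(1))\ln(1/\gamma)$. Every cube of side $\gamma$ contains a cube of side $\gamma/2$ inside $[\gamma/4,1-\gamma/4]^d$, where the density is at least $\gamma^{q^*+o(1)}$. Conversely, take the cube whose $k$th side is $[\gamma,2\gamma]$ if $s_k=-1$ and $[1-2\gamma,1-\gamma]$ if $s_k=1$. The density is $\gamma^{q^*+o(1)}$ throughout it. Thus $\rho_\Gamma(\gamma)=\gamma^{d+q^*+o(1)}$, and $d+q^*$ is the stated maximum. □

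For $d=2$ and correlation $r$, case 2 gives $2/(1-|r|)$, the exponent familiar from reverse hypercontractivity (Mossel et al., 2006).

Case 1 includes the smoothed distributions of Table 1. Start with any distribution and redraw each coordinate from its own marginal, independently with probability $\sigma$. The same operation on the copula gives a copula that is at least $\sigma^d$ times Lebesgue measure.

**Corollary 13** *Let $\kappa(\Gamma)<\infty$. Under $\mathcal D(\Gamma)$, with the sample size and noise tolerance of Theorem 3, the following are learnable in polynomial time.*

1. *Unions of disjoint rectangles in the plane, properly.*
2. *Multivariate polynomials with monotone terms, properly.*
3. *XORs of boxes, $2^{d-1}$-properly.*

**Proof.** Polynomial-time algorithms for MINEQUI$C$ with these factors are given by Lipski et al. (1979) and by Bshouty and Burroughs (2003, Theorems 16, 17 and 19). Apply Theorem 3. □

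### 4.2 Unions of Disjoint Rectangles

We use the following known formula (Lipski et al., 1979; see Eppstein, 2009, Section 3). A *diagonal* of an orthogonal polygon is an axis-parallel segment through its interior that joins two concave vertices. Suppose the polygon has $v$ vertices and $h$ holes, and its largest set of pairwise disjoint diagonals has size $g$. Then a minimum partition into rectangles has $v/2+h-g-1$ parts, and one such partition uses only coordinates of vertices.

**Lemma 14** *The following problem is NP-hard. The input is an integer $t$ and an $m\times m$ matrix over $\{0,1,\star\}$ with all its $\star$ entries in one row. Decide whether these entries can be filled so that the ones form a union of at most $t$ disjoint rectangles.*

**Proof.** We reduce from computing the independence number $\mathrm{ind}(G)$ of a planar graph $G$ without isolated vertices, which is NP-hard (Garey et al., 1976).

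*A layout.* Compute a planar straight-line drawing of $G$ (de Fraysseix et al., 1990), and shear it so that the vertices have distinct heights. Draw a horizontal line through every vertex, and one more between every two consecutive such lines. Subdivide the edges where they cross the lines. Every edge gets at least one subdivision point. Call the vertices of the subdivided graph *nodes* and its edges *arcs*.

Number the nodes $1,2,\dots$ line by line, alternately from left to right and from right to left. Identify each arc with the interval between the numbers of its ends. An arc between lines $i$ and $i+1$ is *upper* if $i$ is odd and *lower* otherwise. By planarity and the alternating order, any two upper arcs are nested or disjoint, and the same is true of lower arcs. Every subdivision point has one arc of each kind.

Give the upper arcs distinct positive integer heights and the lower arcs distinct negative integer heights, placing longer arcs farther from zero. Draw each arc as a horizontal segment at its height. Draw node $p$ as the shortest vertical segment that contains $(p,0)$ and meets all its arcs. If $p$ is strictly inside an arc, then the arcs of $p$ on that side are nested within that arc and are closer to height zero. So the intersection graph of the segments is exactly the incidence graph of nodes and arcs.

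*Switches.* Let $\omega>0$ be a sufficiently small inverse polynomial. On each edge of $G$ choose one subdivision point $p$ as a *switch*. Replace its segment by an upper segment on $x=p$ that starts at height $\omega$, and a lower segment on $x=p+\omega$ that starts at height $0$. Apart from these starting points, prolong all ends of all segments by distinct amounts between $1/5$ and $1/4$. Each of the two segments of a switch now crosses its own arc, and no other intersections change.

Let $G'$ be the intersection graph, with an added edge between the two segments of each switch. An edge of $G$ with $k$ subdivision points has become a path with $2k+2$ inner vertices. Subdividing an edge twice raises the independence number by one, so
$$\mathrm{ind}(G')=\mathrm{ind}(G)+\tfrac12\big(|V(G')|-|V(G)|\big).$$

*The polygon.* Take a square with all the segments well inside it. Remove the following rectangular holes, each with sides shorter than $1/10$.

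- At every prolonged end, a hole with a corner at that end and a side that continues the segment.
- For every switch $p$, a *switch hole* $[p-\ell_p,p]\times[0,\omega]$, for some $\ell_p>0$.
- For every switch $p$, a *blocker* whose interior contains $\{p+\frac12\}\times[0,\omega]$.

The holes are pairwise disjoint and meet the segments only at their ends. Choose the free coordinates so that each side that is not prescribed above lies on a line containing no other side and no segment. All coordinates can be taken to be multiples of $\omega$. The matrix has one entry for each square of the grid of width $\omega$. The entry is $0$ in the holes, $\star$ on the squares $[p,p+\omega]\times[0,\omega]$ of the switches, and $1$ elsewhere.

Filling a $\star$ with $0$ lengthens its switch hole by $\omega$. So every filling gives a polygon with the same number $h$ of rectangular holes and with $4h+4$ vertices. Its concave vertices are the corners of the holes.

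Two holes have corners on a common axis-parallel line only if they lie at the two ends of a segment or are both switch holes. The blockers exclude diagonals in the second case. The top right corner of a switch hole is $(p,\omega)$ when the $\star$ is filled with $1$. Its bottom right corner is $(p+\omega,0)$ when the $\star$ is filled with $0$. Hence the diagonals are exactly:

- the segments that do not belong to switches;
- the upper segment of each switch filled with $1$;
- the lower segment of each switch filled with $0$.

The maximum of $g$ over all fillings is therefore $\mathrm{ind}(G')$. The least possible number of rectangles is $3h+1-\mathrm{ind}(G')$, which determines $\mathrm{ind}(G)$. □

**Theorem 15** *Unless $NP=RP$, the following hold for unions of disjoint rectangles in the plane.*

1. *No polynomial-time proper learner under the uniform distribution has sample exponent or noise exponent less than $2$.*
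2. *There is no polynomial-time proper learner under mixtures of two product distributions.*

By Corollary 13, every exponent greater than $2$ is achievable in part 1.

**Proof.** Take an instance produced in Lemma 14. We may assume $t\le m^2$. Call a row or column *thin* if it contains a $\star$. The $\star$ entries are exactly the intersections of the thin row with the thin columns. The first row and the first column are not thin.

For part 1, suppose a learner has exponent $\lambda<2$ with polynomial $p$. Replace every row and column that is not thin by $L$ copies. Under the uniform distribution on the enlarged matrix, the copies of any specified entry have total mass at least $1/(m^2L)$. The $\star$ entries have total mass at most $m/L^2$. Put $\varepsilon=1/(4m^2L)$. Since $\lambda<2$, some $L$ polynomial in $m$ satisfies
$$\frac m{L^2}\le\frac{\varepsilon^\lambda}{10\,p(t,\log(mL))}.$$

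Run the learner with every $\star$ labeled $0$. If a valid filling exists, regard its enlargement as the target. As in the proof of Theorem 4, with probability greater than $1/2$ the output has at most $t$ disjoint rectangles and error at most $\varepsilon$.

Now restrict the output to one uniformly random copy of each row and each column. The result is an $m\times m$ matrix whose ones form at most $t$ disjoint rectangles. The expected number of specified entries that it gets wrong is at most $\varepsilon m^2L=1/4$. So with probability at least $3/8$ we obtain a valid filling, which we can verify. Hence $NP=RP$.

For part 2, use the original matrix. Take the equal mixture of the uniform distribution on the entries outside the thin row and the uniform distribution on the entries outside the thin columns. Both are product distributions. Every $\star$ has mass zero and every other entry has mass at least $1/(2m^2)$. If a valid filling exists, a proper learner with $\varepsilon=1/(4m^2)$ returns one with probability at least $2/3$. □

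## 5. Conclusion and Open Problems

In constant dimension, one number decides when formula minimization suffices for proper learning from random examples. If $\kappa(\Gamma)$ is finite, a single call to the minimizer is enough, even with noise. Under the Hardness Assumption, the exponent $\kappa(\Gamma)$ cannot be lowered for general closed classes, and the equivalence fails when it is infinite. Individual classes can be easier. For example, decision trees of constant dimension are properly learnable under all distributions (Bshouty and Burroughs, 2003).

Our bounds are tight in the exponent of $1/\varepsilon$, but we make no such claim for $t$. We do not know whether $t^2/\varepsilon$ can be replaced by $t/\varepsilon$ in Theorem 3. We also do not know a natural class that requires exponent $d$ under product distributions when $d\ge3$, or one that requires exponent $2/(1-|r|)$ under Gaussians with correlation $r\ne0$.
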